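\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{On the optimal number of resolvent evaluations before the onset of linear convergence for monotone inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the inverse of a maximal monotone operator is Lipschitz continuous at the origin, with modulus $a$ on a ball of radius $\tau$. The relaxed \emph{proximal point algorithm} (PPA) then converges linearly once its residual falls below $\tau$. In [G. Gu and J. Yang, arXiv:1905.04537], the optimal factor of this linear phase was found, and the wait for it was bounded by a multiple of $r^2$. Here $r=R/(c\tau)$, where $R$ bounds the initial distance and $c$ is the proximal parameter. Known accelerated methods wait about $r$ steps. We determine how far the wait can be shortened. For deterministic methods that know $a,\tau,R$ and use proximal parameters at most $c$, the optimal dimension-free number of resolvent evaluations is
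\[
r/2+\Theta\bigl(t^{2/3}r^{1/3}+\ln r\bigr),\qquad t=a/c,
\]
uniformly for large $r$ and $0\le t\le r$. For $a=0$ we find this number exactly for every $r$, and show that PPA with an adaptive relaxation factor attains it. For a constant relaxation factor $\gamma\in(0,2)$ we give the tight one-step bound at every distance from the solution. The resulting worst-case wait is $r/\gamma+O(\ln r)$ for fixed $\gamma$ and $t$.
\end{abstract}

\section{Introduction}\label{sc:intro}

The \emph{proximal point algorithm} (PPA) of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} finds a zero of a maximal monotone operator $T$ by iterating its resolvent. Its classical linear convergence theory is local, and applies only after the residual has become small. This paper concerns the cost of reaching that point. We begin with the results that bear directly on this question.

Rockafellar \cite[Theorem 2]{Roc76} proved eventual linear convergence when $T^{-1}$ is Lipschitz continuous at $0$. If the modulus is zero, PPA terminates finitely \cite[Theorem 3]{Roc76}; see \cite{Luq84,Fer91} for extensions. Tao and Yuan \cite{TY18} carried the linear rate over to the relaxed PPA. Gu and Yang \cite{GY19} then found the tight factor for every relaxation factor $\gamma\in(0,2)$, and Ouyang \cite{Ouy22} obtained the same factor under metric subregularity.

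The length of the initial phase is estimated in \cite[Remark 2.4]{GY19} through the residual bound for general monotone operators. In terms of the scaled initial distance $r$, this gives $r^2/(\gamma(2-\gamma))$ iterations. The tight residual bound of \cite{GY20} for $\gamma=1$ still gives a quadratic estimate. The accelerated method of Kim \cite{Kim21}, or equivalently the Halpern iteration analyzed by Lieder \cite{Lie21}, needs at most $\lfloor r\rfloor+1$ evaluations. Park and Ryu \cite{PR22} showed that its residual bound is exactly optimal among deterministic methods on the class of all maximal monotone operators; see also \cite{JSY26}. Their lower bound is not available once the modulus of $T^{-1}$ is prescribed. For that class, $\lfloor r\rfloor+1$ is the best earlier upper bound that we know of, and we know of no earlier lower bound of order $r$ for general methods. Restart schemes under error bounds, as in \cite{AHLL23}, concern the linear phase.

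\subsection{Contributions}
Let $t$ be the scaled Lipschitz modulus. Our main result, Theorem \ref{thm:main}, concerns deterministic methods with known problem constants and bounded proximal parameters, in unrestricted dimension. For large $r$ and $0\le t\le r$, the initial phase costs $r/2+\Theta(t^{2/3}r^{1/3}+\ln r)$ evaluations. Thus the accelerated bound can be asymptotically halved if and only if $t=o(r)$, and it can never be improved by a larger factor. For $t=0$ we compute the cost exactly.

We also remove the small-residual hypothesis from the theorem of Gu and Yang, obtaining a one-step bound that is tight at every distance. It shows that, for fixed $\gamma$ and $t$, the relaxed PPA spends $r/\gamma+O(\ln r)$ steps in the initial phase in the worst case. This is asymptotically $2/\gamma$ times the optimum.

Several of the tools are borrowed. The lower bounds use the resisting oracle of Nemirovski and Yudin \cite{NY83}, with answers produced by a variant of the standard proof of Kirszbraun's theorem \cite{Kir34}. The methods maintain a ball around the solution, as geometric descent does \cite{BLS15}, and one of them uses the telescoping sum behind ergodic bounds such as that of \cite{GY19b}. The case $t=0$ is similar in spirit to \cite{GGIM22}, where a one-step method is shown to be exactly optimal for a different problem class.

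\subsection{Notation and organization}
The space $\R^n$ carries the Euclidean inner product and norm, and $e_1,\dots,e_n$ is its standard basis. We write $E_k$ for the span of $e_1,\dots,e_k$, with $E_0=\{0\}$, and $z_{>k}$ for the projection of $z$ onto $E_k^\perp$. The resolvent $J_{cT}=(I+cT)^{-1}$ of a maximal monotone operator is a single-valued map on all of $\R^n$ \cite{Min62}. A set of pairs is called monotone if it is the graph of a monotone operator.

Section \ref{sc:model} describes the methods and assumptions and states the main theorem. Section \ref{sc:upper} proves the upper bounds, and Section \ref{sc:lower} constructs the examples that match them. Section \ref{sc:conclusions} concludes.

\section{Resolvent methods}\label{sc:model}
Let $T:\R^n\rightrightarrows\R^n$ be maximal monotone, let $z^0\in\R^n$, and let $a\ge0$ and $\tau,R,c>0$.

\begin{assumption}\label{as:lip}
There is a point $z^*$ with $0\in T(z^*)$ such that $\|z-z^*\|\le a\|w\|$ for all $z$ and all $w\in T(z)$ with $\|w\|<\tau$.
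\end{assumption}
\begin{assumption}\label{as:R}
The initial point satisfies $\|z^0-z^*\|\le R$.
\end{assumption}

A \emph{resolvent method} is given $z^0,a,\tau,R,c$. At its $k$-th call, $k=1,2,\dots$, it chooses $x^k\in\R^n$ and $c_k\in(0,c]$ as arbitrary deterministic functions of the earlier answers. It receives
\[
y^k=J_{c_kT}(x^k),\qquad\text{and hence}\qquad w^k=(x^k-y^k)/c_k\in T(y^k).
\]
We say that the method \emph{arrives} at call $k$ if $\|w^k\|<\tau$. Some bound on $c_k$ is needed, since a single call with $c_k>R/\tau$ would arrive. The relaxed PPA is the resolvent method
\begin{equation}\label{eq:rppa}
z^{k+1}=(1-\gamma)z^k+\gamma J_{cT}(z^k),\qquad k=0,1,2,\dots
\end{equation}

Replacing $T$ by $z\mapsto\tau^{-1}T(c\tau z)$ shows that only the ratios
\[
r:=R/(c\tau)\qquad\text{and}\qquad t:=a/c
\]
matter. Let $\cN(r,t)$ be the least $N$ such that, in every dimension, some resolvent method arrives within $N$ calls on every instance satisfying Assumptions \ref{as:lip} and \ref{as:R}. This number is nondecreasing in both arguments.

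For $\gamma\in(0,2)$, Gu and Yang \cite[Theorem 3.1]{GY19} proved that an arriving step of \eqref{eq:rppa} satisfies $\|z^{k+1}-z^*\|^2\le\varrho\|z^k-z^*\|^2$, with the tight factor
\begin{equation}\label{eq:GY}
\varrho:=\max\Bigl\{1-\frac{\gamma(2-\gamma)}{1+t^2},\ \Bigl(1-\frac{\gamma}{1+t}\Bigr)^2\Bigr\}.
\end{equation}

\begin{remark}
In \cite{Roc76,GY19} the threshold is written $\|w\|\le\tau$. With that convention, both in Assumption \ref{as:lip} and in the definition of arrival, the optimal number of calls lies between $\cN(r',t)$ and $\cN(r,t)$ for every $r'<r$. For the lower estimate, enlarge $\tau$ slightly. Note also that a call with parameter $c$ at distance less than $c\tau$ from $z^*$ arrives. Hence producing any point that close to $z^*$ takes at least $\cN(r,t)-1$ calls.
\end{remark}

To state the main result, consider the increasing functions
\[
f(\ell):=\sqrt{\ell^3/(\ell+1)}\qquad\text{and}\qquad F(\ell):=\sqrt{\ell^2+3\ell+1},\qquad\ell>0,
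\]
and define $r_j$ and $\ell_j$ by
\begin{equation}\label{eq:rj}
r_1=1,\qquad f(\ell_j)=r_j,\qquad r_{j+1}=F(\ell_j).
\end{equation}
For instance, $r_2\approx2.594$, $r_3\approx4.355$ and $r_4\approx6.188$.

\begin{theorem}\label{thm:main}
\emph{(i)} There are absolute constants $C_1,C_2,\bar r>0$ such that, for all $r\ge\bar r$ and $0\le t\le r$,
\[
C_1\bigl(t^{2/3}r^{1/3}+\ln r\bigr)\le\cN(r,t)-\frac r2\le C_2\bigl(t^{2/3}r^{1/3}+\ln r\bigr).
\]
\emph{(ii)} For every $r>0$ we have $\cN(r,0)=\min\{j: r<r_j\}$. In particular, $\cN(r,0)=\frac12r+\frac14\ln r+O(1)$ as $r\to\infty$.
\end{theorem}

From now on we normalize $c=\tau=1$, so that $a=t$ and $R=r$.

\section{Upper bounds}\label{sc:upper}
Throughout this section, $T$ is maximal monotone and satisfies Assumption \ref{as:lip}. We first show that this local assumption constrains the whole graph of $T$.

\begin{lemma}\label{lem:range}
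For every $b$ with $\|b\|\le1$ there is $s\in T^{-1}(b)$ with $\|s-z^*\|\le t\|b\|$.
\end{lemma}
\begin{proof}
Take $z^*=0$ and first let $\|b\|<1$. For $\epsilon>0$, write $b=\epsilon s_\epsilon+b_\epsilon$ with $b_\epsilon\in T(s_\epsilon)$, using Minty's theorem. Since $\ip{s_\epsilon}{b_\epsilon}\ge0$, we have $\|b_\epsilon\|\le\|b\|<1$, and so $\|s_\epsilon\|\le t\|b\|$. The graph of $T$ is closed, so any cluster point of $s_\epsilon$ as $\epsilon\to0$ will do. A second passage to the limit covers $\|b\|=1$.
\end{proof}

\begin{lemma}\label{lem:global}
If $w\in T(y)$ and $\|w\|\ge1$, then
\[
\|y-z^*\|^2\le t^2+\Bigl(\ip{y-z^*}{w}+t\sqrt{\|w\|^2-1}\Bigr)^2.
\]
\end{lemma}
\begin{proof}
Take $z^*=0$, and put $W=\|w\|$, $e=w/W$ and $q=\sqrt{W^2-1}$. Let $y_1=\ip{y}{e}\ge0$ and $y_2=\|y-y_1e\|$. We claim that $y_2\le qy_1+tW$.

We may assume $y_2>0$ and write $y=y_1e+y_2e'$. For $\beta\in(0,1)$, consider the unit vector $d=(\sqrt{W^2-\beta^2}\,e-\beta e')/W$. The point $b=w-\sqrt{W^2-\beta^2}\,d$ has norm $\beta$. With $s$ from Lemma \ref{lem:range}, monotonicity gives $\ip{y}{d}\ge\ip{s}{d}\ge-t$. Letting $\beta\to1$ proves the claim. Therefore
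\[
\|y\|^2\le y_1^2+(qy_1+tW)^2=t^2+(Wy_1+tq)^2.\qedhere
\]
\end{proof}

\subsection{Constant relaxation}
For $\gamma\in(0,2)$ and $D>0$, let $\Phi(D)^2$ be the larger of $\varrho D^2$ and
\begin{equation}\label{eq:Phi}
\max\bigl\{(X-\gamma)^2+((1-\gamma)Z+\gamma t)^2:\ X^2+Z^2\le D^2,\ X+tZ\ge1+t^2\bigr\}.
\end{equation}
Here $\Phi(D)\ge0$, and the maximum over an empty set is $0$.

\begin{theorem}\label{thm:rppa}
Let $\gamma\in(0,2)$ and let $\{z^k\}$ be generated by \eqref{eq:rppa}.

\emph{(i)} For every $k$, if $\|z^k-z^*\|\le D$, then $\|z^{k+1}-z^*\|\le\Phi(D)$.

\emph{(ii)} Under Assumption \ref{as:R} with $r\ge2$, the iteration arrives within $r/\gamma+O(\ln r)$ calls. The implied constant depends only on $\gamma$ and $t$.
\end{theorem}
\begin{proof}
Take $z^*=0$. Write $u=z^k$, $u^+=z^{k+1}$, $y=J_T(u)$ and $w=u-y$, and put $Y=\|y\|$, $W=\|w\|$ and $P=\ip{y}{w}\ge0$. Expanding the squares gives
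\begin{equation}\label{eq:ids}
\|u^+\|^2=\|u\|^2-\gamma\bigl(2P+(2-\gamma)W^2\bigr)=(1-\gamma)\|u\|^2+\gamma Y^2-\gamma(1-\gamma)W^2.
\end{equation}
Since $\Phi$ is nondecreasing, we may assume $D=\|u\|>0$. There are two cases.

The case $Y\le tW$ is the one treated in \cite{GY19}. By \eqref{eq:ids},
\[
\frac{\|u^+\|^2}{D^2}\le1-\gamma\,\frac{2P+(2-\gamma)W^2}{2P+(1+t^2)W^2}.
\]
The right side is monotone in $P\in[0,tW^2]$, and its values at the endpoints are the two numbers in \eqref{eq:GY}.

If $Y>tW$, then $W\ge1$. Put $q=\sqrt{W^2-1}$ and $p=\sqrt{Y^2-t^2}>tq$. Lemma \ref{lem:global} gives $P\ge p-tq$, and hence
\[
D^2=Y^2+2P+W^2\ge(p+1)^2+(t-q)^2.
\]
Choose $p'\ge p$ so that $(X,Z):=(p'+1,t-q)$ has norm $D$. This point is feasible in \eqref{eq:Phi}. The planar vectors $y'=(p',t)$ and $w'=(1,-q)$ satisfy $\|y'+w'\|=D$, $\|w'\|=W$ and $\|y'\|\ge Y$. The last expression in \eqref{eq:ids}, applied to both pairs, gives
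\[
\|u^+\|^2\le\|y'+(1-\gamma)w'\|^2=(X-\gamma)^2+((1-\gamma)Z+\gamma t)^2.
\]
This proves (i).

In the second case $0<X\le D$, so $X\ge X^2/D=D-Z^2/D$. It follows that
\[
\|u^+\|^2\le(D-\gamma)^2-\gamma(2-\gamma-2/D)Z^2+2\gamma(1-\gamma)tZ+\gamma^2t^2.
\]
Maximize over $Z$, and recall that $\varrho<1$ in the first case. We obtain constants $C>0$ and $D_0\ge2C/\gamma$, depending only on $\gamma$ and $t$, such that $\|u^+\|\le D-\gamma+C/D$ whenever $D\ge D_0$. Each such step reduces the distance by at least $\gamma/2$, so the terms $C/D$ sum to $O(\ln r)$. There are therefore at most $r/\gamma+O(\ln r)$ such steps. By \eqref{eq:ids}, at most $D_0^2/(\gamma(2-\gamma))$ later steps have $W\ge1$. This proves (ii).
\end{proof}

\begin{remark}
For $\gamma=1$, the objective in \eqref{eq:Phi} is $(X-1)^2+t^2$. On the feasible circular segment, $X$ is extremal either at a corner, where the objective equals $\varrho D^2$, or at $(D,0)$. Thus $\Phi(D)^2=\varrho D^2$ for $D\le1+t^2$, while $\Phi(D)^2=(D-1)^2+t^2>\varrho D^2$ for larger $D$. An arriving call of any method returns a point within distance $t$ of $z^*$. PPA started there contracts with the factor \eqref{eq:GY} at every step.
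\end{remark}

\subsection{A method with leading term $r/2$}
Theorem \ref{thm:rppa} suggests taking $\gamma=2$, but that iteration need not converge. We run it in short stages and correct the last point of each stage.

\begin{lemma}\label{lem:stage}
Suppose that $\|x^0-z^*\|\le D$, and let $m\ge1$ be an integer with $t^{2/3}D^{1/3}\le m\le D/4$. With at most $m$ calls one can compute a point $x^+$ such that
\[
\|x^+-z^*\|\le D-2m+45m^2/D.
\]
\end{lemma}
\begin{proof}
It suffices to obtain $\|x^+-z^*\|^2\le D^2-4mD+90m^2$. Translate so that $x^0=0$. For $0\le j<m$, let $y^j=J_T(x^j)$, $w^j=x^j-y^j$ and $x^{j+1}=2y^j-x^j$. Whenever $b\in T(s)$, we have
\begin{equation}\label{eq:tele}
\|x^j-s\|^2-\|x^{j+1}-s\|^2=4\ip{w^j}{y^j-s}\ge4\ip{b}{y^j-s}.
\end{equation}
In particular, all $x^j$ lie within distance $D$ of $z^*$. If $\|x^j\|\ge4\sqrt{mD}$ for some $j\le m$, take $x^+=x^j/2$. The parallelogram law then gives $\|x^+-z^*\|^2\le D^2-4mD$.

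Otherwise, both $x^m$ and $\bar y=\frac1m\sum_{j<m}y^j$ have norm at most $4\sqrt{mD}$. Take
\[
x^+=x^m+\theta\bar y,\qquad\theta=2m/D\le1/2.
\]
Apply Lemma \ref{lem:range} to $b=-z^*/D$ and sum \eqref{eq:tele}. Since $\|s-z^*\|\le t$, we get
\[
2\ip{x^m}{z^*}+2t\|x^m\|-\|x^m\|^2\ge2\theta\ip{z^*}{z^*-\bar y}-4mt.
\]
Rearranging,
\[
\|x^+-z^*\|^2\le(1-2\theta)\|z^*\|^2+\bigl(\|x^+\|^2-\|x^m\|^2\bigr)+\bigl(2t\|x^m\|+4mt\bigr).
\]
The first term is at most $D^2-4mD$. The second is at most $(2\theta+\theta^2)16mD\le80m^2$. The third is at most $10t\sqrt{mD}\le10m^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $r\ge1$ and $t\ge0$,
\[
\cN(r,t)\le r/2+90\,t^{2/3}r^{1/3}+23\ln r+24.
\]
\end{theorem}
\begin{proof}
Start from $z^0$ with $D=r$. While $m:=\lfloor t^{2/3}D^{1/3}\rfloor+1$ is at most $D/45$, apply Lemma \ref{lem:stage} and replace $D$ by $D^+=D-2m+45m^2/D$. In each stage $D^+\ge1$ and $D-D^+\ge m$. Consequently
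\[
m=\frac{D-D^+}{2}+\frac{45m^2}{2D}\le\int_{D^+}^{D}\Bigl(\frac12+\frac{45}{2}\bigl(t^{2/3}\xi^{-2/3}+\xi^{-1}\bigr)\Bigr)\,d\xi.
\]
If $\hat D$ is the final radius, the stages use at most $\frac12(r-\hat D)+\frac{135}2t^{2/3}r^{1/3}+\frac{45}2\ln r$ calls. Moreover, $\hat D<45(t^{2/3}r^{1/3}+1)$.

Now switch to Kim's method. Started within distance $\hat D$ of a zero, its $i$-th call has residual at most $\hat D/i$ \cite[Theorem 4.1]{Kim21}. It therefore arrives within $\hat D+1$ calls. Adding the two counts gives the bound.
\end{proof}

\subsection{Adaptive relaxation for modulus zero}
When $t=0$, a single relaxed step can replace a stage. Its relaxation factor depends on the observed residual and may exceed $2$.

\begin{theorem}\label{thm:sharp}
Let $t=0$, $\ell\ge1$ and $\|x-z^*\|\le D=F(\ell)$. Suppose that $W=\|x-J_T(x)\|\ge1$, and put
\[
L=\sqrt{D^2+1-W^2}-1,\qquad\gamma=1+\frac{L}{\max\{W^2,2\}}.
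\]
Then $x^+=(1-\gamma)x+\gamma J_T(x)$ satisfies $\|x^+-z^*\|\le f(\ell)$. Consequently, $\cN(r,0)\le j$ whenever $r<r_j$.
\end{theorem}
\begin{proof}
Take $z^*=0$, and let $y=J_T(x)$, $w=x-y$ and $Y=\|y\|$. Lemma \ref{lem:global} gives $\ip{y}{w}\ge Y$. Hence $Y^2+2Y+W^2\le D^2$, that is, $Y\le L$. With $\eta=\gamma-1\in[0,L/2]$, we find
\[
\|x^+\|^2=\|y-\eta w\|^2\le Y^2-2\eta Y+\eta^2W^2\le L^2-2\eta L+\eta^2W^2=:\phi.
\]
Regard $\phi$ as a continuous function of $L\in[0,D-1]$, with $W^2=D^2-L^2-2L$.

Where $W^2\le2$, we have $L\ge1$, because $D^2\ge5$. There $\phi=L^2W^2/4$ and $\phi'=L(W^2-L^2-L)/2\le0$. Where $W^2\ge2$, we have
\[
\phi=L^2(1-W^{-2}),\qquad\phi'=2LW^{-4}(W^2+L)(W^2-L-1).
\]
The last factor equals $F(\ell)^2-(L^2+3L+1)$ and has the sign of $\ell-L$. So $\phi$ is largest at $L=\ell$, where $W^2=\ell+1\ge2$ and $\phi=f(\ell)^2$.

The final claim follows by induction. If $r<r_1=1$, a call at $z^0$ arrives. If $r<r_{j+1}$, then, since $\ell_j>1$, we can choose $\ell\in[1,\ell_j)$ with $r\le F(\ell)$. One call either arrives or reduces the radius to $f(\ell)<r_j$.
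\end{proof}

\section{Matching lower bounds}\label{sc:lower}
We first show that Theorem \ref{thm:rppa} is tight, and then turn to arbitrary resolvent methods.

\begin{example}\label{ex:plane}
Let $Q(w_1,w_2)=(-w_2,w_1)$. The value $\varrho D^2$ is attained by one of the linear examples $T^{-1}=tQ$ and $T^{-1}=tI$ of \cite{TY18,GY19}.

For the value \eqref{eq:Phi}, let $T^{-1}$ be the sum of $tQ$ and the normal cone operator of the half-plane $\{w:w_1\le1\}$. Then $T$ is maximal monotone and satisfies Assumption \ref{as:lip} with $z^*=0$. Given a feasible point $(X,Z)$ of \eqref{eq:Phi}, put $y=(X-1,t)$ and $w=(1,Z-t)$. The vector $y-tQw=(X+tZ-1-t^2,0)$ is an outer normal at $w$, so $J_T(X,Z)=y$. One step of \eqref{eq:rppa} thus maps $(X,Z)$ to $(X-\gamma,(1-\gamma)Z+\gamma t)$. Hence $\Phi(D)$ is attained in the plane for all $D$, $t$ and $\gamma$.

Finally, $T=\partial|\cdot|$ on $\R$ satisfies Assumption \ref{as:lip} for every $t$. From $z^0=r$, each step has residual $1$ and length $\gamma$ as long as $z^k\ge1$. Arrival takes more than $(r-1)/\gamma$ calls.
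\end{example}

\subsection{A resisting oracle}
We fix in advance only the part of the graph on which the residual is below $1$. The rest is built in response to the queries. The following condition ensures that each answer need reveal only one new coordinate.

\begin{proposition}\label{prop:oracle}
Let $A:\R^N\rightrightarrows\R^N$ be maximal monotone and satisfy Assumption \ref{as:lip} with modulus $t$, where $\|z^*\|\le r$ and $z^*_N\ge1+t$. Let $G=\{(s,b):b\in A(s),\ \|b\|<1\}$. Suppose that
\begin{equation}\label{eq:chain}
(s_k+\alpha b_k)^2+4\alpha\ip{s_{>k}}{b}\ge0
\end{equation}
for all $(s,b)\in\conv G$, $\alpha\in(0,1]$ and $1\le k<N$. Then $\cN(r,t)>N$.
\end{proposition}
\begin{proof}
\emph{Step 1: one answer.} Let $1\le k\le N$, and let $G'$ be a monotone set consisting of $G$ and some pairs in $E_{k-1}\times E_{k-1}$. Given $\xi\in E_{k-1}$ and $\alpha\in(0,1]$, we claim that there is $\eta\in E_k$ for which $G'\cup\{(\eta,(\xi-\eta)/\alpha)\}$ is monotone.

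To a pair $(s,b)$ associate $p=s+\alpha b$ and $q=s-\alpha b$. Two pairs are monotonically related if and only if $\|q-q'\|\le\|p-p'\|$. Inequality \eqref{eq:chain}, which is trivial for $k=N$, reads
\begin{equation}\label{eq:chain2}
\|q_{>k}\|\le\|p_{>k-1}\|.
\end{equation}
This inequality is homogeneous and ignores the first $k-1$ coordinates. It therefore holds on all of $\conv G'$.

We need $q\in E_k$ with $\|q-q^i\|\le\|\xi-p^i\|$ for all pairs $(p^i,q^i)$ coming from $G'$; then $\eta=(\xi+q)/2$ works. By compactness of balls, it suffices to treat finitely many pairs. Let $q$ minimize $\max_i(\|q-q^i\|^2-\|\xi-p^i\|^2)$ over $E_k$. The optimality condition gives convex weights $\pi_i$ on the active indices such that $q$ is the projection of $\bar q=\sum_i\pi_iq^i$ onto $E_k$. With $\bar p=\sum_i\pi_ip^i$, the minimum value equals
\[
\|\bar q_{>k}\|^2-\|\xi-\bar p\|^2+\frac12\sum_{i,j}\pi_i\pi_j\bigl(\|q^i-q^j\|^2-\|p^i-p^j\|^2\bigr).
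\]
The sum is nonpositive by monotonicity. Also $\|\xi-\bar p\|\ge\|\bar p_{>k-1}\|\ge\|\bar q_{>k}\|$ by \eqref{eq:chain2}. The claim follows.

\emph{Step 2: the interaction.} Run any resolvent method in $\R^{2N}$ from $z^0=0$, and let $G_0=G$. When it asks $(x^k,c_k)$, where $k\le N$, choose a unit vector $u^k$ orthogonal to $u^1,\dots,u^{k-1},x^1,\dots,x^k$. Apply Step 1 with
\[
G'=G_{k-1},\qquad\alpha=c_k,\qquad\xi=\xi^k:=\sum_{i<k}\ip{u^i}{x^k}e_i.
\]
Call the resulting point $\eta^k$ and the enlarged set $G_k$. Answer $y^k=\sum_{i\le k}\eta^k_iu^i$.

After $N$ calls, let $U$ be the matrix with columns $u^1,\dots,u^N$. Let $\hat A$ be a maximal monotone extension of $G_N$, and define $T^{-1}=U\hat A^{-1}U^\top$. Up to an isometry, this is the direct sum of $\hat A^{-1}$ and the zero map, so $T$ is maximal monotone. Since $U^\top x^k=\xi^k$ and $y^k=U\eta^k$, we have $y^k\in T^{-1}((x^k-y^k)/c_k)$. Thus all the answers are resolvent values of $T$.

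\emph{Step 3: the instance is admissible.} Let $b\in\hat A(s)$ with $\|b\|<1$ and $s\ne z^*$, and put $e=(s-z^*)/\|s-z^*\|$. For small $\epsilon>0$, Lemma \ref{lem:range} gives a pair $(s',b+\epsilon e)\in G$. By monotonicity,
\[
\|s-z^*\|\le\ip{s'-z^*}{e}\le t\|b+\epsilon e\|.
\]
Letting $\epsilon\to0$ shows that $\hat A$ satisfies Assumption \ref{as:lip}. Hence $T$ satisfies both assumptions, with zero $Uz^*$.

If call $k\le N$ arrived, we would have $\|x^k-Uz^*\|\le(t+1)\|w^k\|<t+1$. But $x^k$ is orthogonal to $u^N$, so $\|x^k-Uz^*\|\ge z^*_N\ge t+1$.
\end{proof}

\subsection{The exact bound for modulus zero}

\begin{example}\label{ex:sharp}
Let $z^*\in\R^j$ have positive coordinates and satisfy $\|z^*_{>k}\|=r_{j-k}$ for $0\le k<j$. Then $\|z^*\|=r_j$ and $z^*_j=1$. Let $A$ be the normal cone operator of $\{z^*\}$. It has modulus $t=0$, and $G=\{z^*\}\times\{b:\|b\|<1\}$ is convex.

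Fix $1\le k<j$, and put $\ell=\ell_{j-k}$ and $h=\ell/\sqrt{\ell+1}$. By \eqref{eq:rj},
\[
z^*_k=\sqrt{F(\ell)^2-f(\ell)^2}=\frac{2\ell+1}{\sqrt{\ell+1}},\qquad h(z^*_k-h)=\ell,\qquad\|he_k+z^*_{>k}\|=\ell.
\]
Applying $\xi^2\ge4h\xi-4h^2$ to $\xi=z^*_k+\alpha b_k$, we obtain
\[
(z^*_k+\alpha b_k)^2+4\alpha\ip{z^*_{>k}}{b}\ge4\ell+4\alpha\ip{he_k+z^*_{>k}}{b}\ge0.
\]
Proposition \ref{prop:oracle} gives $\cN(r_j,0)>j$, which matches Theorem \ref{thm:sharp}.
\end{example}

\subsection{The cube-root term}
In Example \ref{ex:sharp}, the tails $\|z^*_{>k}\|$ decrease by about $2$ per call. Inequality \eqref{eq:chain} is nearly tight only when $b$ points almost opposite to the $k$-th tail. A positive modulus lets us increase $s_k$ for these $b$, and the tails can then decrease more slowly. We make this increase with a banded skew-symmetric matrix.

\begin{example}\label{ex:cube}
Let $m$ be an integer with $1\le m\le10^{-9}r$, and put
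\[
\mu=m/r,\qquad\lambda=10^{-3},\qquad\kappa=24\lambda m\sqrt\mu,\qquad K=\lfloor r/10\rfloor.
\]
Note that $\kappa\le\lambda m/1000$. We show that
\begin{equation}\label{eq:cube}
\cN(r,8\kappa)\ge r/2+\lambda m/200.
\end{equation}

\emph{Step 1: the tails.} Let $d_0=r-\kappa$ and $d_k=d_{k-1}-2+\delta_k$, where
\[
\delta_k=\begin{cases}\lambda\mu/4,&1\le k\le K-m,\\-100\lambda\mu,&K-m<k\le K,\\0,&k>K.\end{cases}
\]
Then $0.7r\le d_k\le r$ for $k\le K$, and $\sum_k\delta_k\ge\lambda m(1/40-101\mu)\ge\lambda m/50$. Let $N$ be the first index with $d_N<1+8\kappa$. We have $N>K$ and
\begin{equation}\label{eq:length}
2N+1>r+\lambda m/50-9\kappa\ge r+\lambda m/100.
\end{equation}
Let $z\in\R^N$ have positive coordinates and satisfy $\|z_{>k}\|=d_k$ for $0\le k<N$. For $1\le k<N$, define
\[
\bar d_k=\tfrac12(d_{k-1}+d_k),\qquad v^k=\tfrac12z_ke_k+z_{>k},\qquad g^k=-v^k/\|v^k\|.
\]
From $z_k^2=d_{k-1}^2-d_k^2$ and $\|v^k\|^2=(d_{k-1}^2+3d_k^2)/4$, we get
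\begin{equation}\label{eq:zk}
z_k^2=(4-2\delta_k)\bar d_k,\qquad d_k\le\|v^k\|\le\bar d_k.
\end{equation}
In particular, $\sqrt r\le z_k\le3\sqrt r$ for $k\le K$. Also, $z_k$ is decreasing on each of the ranges $k\le K-m$ and $K-m<k\le K$.

\emph{Step 2: the matrix.} Let $H_{ij}=\operatorname{sign}(i-j)$ if $i,j\le K$ and $|i-j|\le m$, and let $H_{ij}=0$ otherwise. The $N\times N$ matrix $H$ is skew-symmetric. Its rows have norm at most $\sqrt{2m}$, and $\|H\|\le2m$. For $1\le k\le K-m$ we have
\[
(Hg^k)_k=\frac{z_{k+1}+\dots+z_{k+m}}{\|v^k\|}\ge\frac m{\sqrt r}.
\]
To bound $Hg^k$ from above, consider $H(e_i+\dots+e_K)$. Its entries have absolute value at most $m$. They vanish outside the index ranges $[i-m,i+m-1]$ and $[K-m+1,K]$, so at most $3m$ of them are nonzero. By Step 1, the sequence $z_1,\dots,z_K$ has total variation at most $6\sqrt r$. The sequence $0,v^k_1,\dots,v^k_K$ thus has total variation at most $9\sqrt r$. Summation by parts and $\|v^k\|\ge0.7r$ give
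\[
\|Hg^k\|_\infty\le13m/\sqrt r,\qquad\|Hg^k\|\le23m\sqrt\mu.
\]
For $1\le k\le K-m$, let $B_k$ be the open ball with center $g^k$ and radius $\sqrt{\mu/8}$. Let $B$ be the union of these balls, and let
\[
\Sigma=\{\sigma\in E_K:\ \|\sigma\|\le\kappa,\ \|\sigma\|_\infty\le14\lambda m/\sqrt r\}.
\]
For $b\in B_k$ we have $\|H(b-g^k)\|_\infty\le m/(2\sqrt r)$ and $\|H(b-g^k)\|\le m\sqrt\mu$. Hence
\begin{equation}\label{eq:gain}
\lambda Hb\in\Sigma\qquad\text{and}\qquad(\lambda Hb)_k\ge\frac{\lambda m}{2\sqrt r}\qquad\text{for all }b\in B_k.
\end{equation}

\emph{Step 3: the operator.} Put $g^0=-z/d_0$ and $z^*=z-\kappa g^0=(r/d_0)z$. Then $\|z^*\|=r$ and $z^*_N\ge d_{N-1}\ge1+8\kappa$. Consider the set
\[
M=\{(z+\lambda Hb,\,b):b\in B\}\cup\{(z^*,b'):\|b'\|<1/4\}.
\]
Each of its two parts is monotone. For $k\le K-m$ we have $\ip{z}{v^k}\ge\|v^k\|^2$, and so $\ip{g^0}{g^k}\ge0.7$. It follows that $\ip{g^0}{b}\ge1/2$ on $B$. Between the two parts, therefore,
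\[
\ip{\lambda Hb+\kappa g^0}{b-b'}\ge\kappa\ip{g^0}{b}-2\kappa\|b'\|\ge0.
\]
Thus $M$ is monotone.

Every monotone operator with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. This is a standard consequence of the Debrunner--Flor theorem \cite[Section 21.2]{BC17}. Let $A$ be such an extension of $M$. By \eqref{eq:gain}, every point of its domain can be written as
\begin{equation}\label{eq:rep}
s=\theta z+\sigma,\qquad1\le\theta\le r/d_0,\qquad\sigma\in\Sigma.
\end{equation}
In particular, $\|s-z^*\|\le2\kappa$.

Let $b\in A(s)$. If $b\in B$ or $\|b\|<1/4$, test $(s,b)$ against the pairs of $M$ with second component $b+\epsilon e$, for all unit vectors $e$, and let $\epsilon\to0$. This gives $s=z+\lambda Hb$ in the first case and $s=z^*$ in the second. Hence $A$ satisfies Assumption \ref{as:lip} with modulus $8\kappa$.

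\emph{Step 4: verification of \eqref{eq:chain}.} Let $G$ be as in Proposition \ref{prop:oracle}. Represent each $(s,b)\in G$ as in \eqref{eq:rep}, choosing $\theta=1$ and $\sigma=\lambda Hb$ when $b\in B$. We claim that, for $1\le k<N$,
\[
\Gamma_k(\sigma,b):=z_k^2+4\ip{v^k}{b}+2z_k\sigma_k-4\|\sigma_{>k-1}\|\ge0.
\]
By \eqref{eq:zk}, the first two terms sum to at least $-2\delta_k\bar d_k$. The last two sum to at least $-84\lambda m-4\kappa\ge-85\lambda m$. There are four cases.
\begin{enumerate}
\item[(a)] If $k>K$, then $\delta_k=0$ and $\sigma_{>k-1}=0$, so $\Gamma_k\ge0$.
\item[(b)] If $K-m<k\le K$, then $\Gamma_k\ge140\lambda m-85\lambda m>0$.
\item[(c)] If $k\le K-m$ and $b\in B_k$, then \eqref{eq:gain} gives $2z_k\sigma_k\ge\lambda m$. Hence $\Gamma_k\ge-\lambda m/2+\lambda m-4\kappa>0$.
\item[(d)] If $k\le K-m$ and $b\notin B_k$, then $\ip{g^k}{b}\le1-\mu/16$, because $\|b\|<1$. Thus $4\ip{v^k}{b}\ge-4\bar d_k+\mu\bar d_k/4$, and $\Gamma_k\ge-\lambda m/2+0.175m-85\lambda m>0$.
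\end{enumerate}
The function $\Gamma_k$ is concave. So every $(s,b)\in\conv G$ has a representation \eqref{eq:rep} with $\Gamma_k(\sigma,b)\ge0$. For $\alpha\in(0,1]$, using $\theta\ge1$ and $\|b\|<1$, we conclude that
\begin{align*}
(s_k+\alpha b_k)^2+4\alpha\ip{s_{>k}}{b}
&\ge\alpha\bigl(s_k^2+4\ip{\tfrac12s_ke_k+s_{>k}}{b}\bigr)\\
&\ge\alpha\bigl(\theta^2z_k^2+2\theta z_k\sigma_k+4\theta\ip{v^k}{b}-4\|\sigma_{>k-1}\|\bigr)\\
&\ge\alpha\theta\,\Gamma_k(\sigma,b)\ge0.
\end{align*}
Proposition \ref{prop:oracle} gives $\cN(r,8\kappa)\ge N+1$, and \eqref{eq:cube} follows from \eqref{eq:length}.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The exact formula in (ii) follows from Theorem \ref{thm:sharp} and Example \ref{ex:sharp}. Since $f(\ell)<\ell$ and $F(\ell)>\ell+1$, we have $r_j\ge j$. Moreover,
\[
f(\ell)=\ell-\frac12+\frac3{8\ell}+O(\ell^{-2}),\qquad F(\ell)=\ell+\frac32-\frac5{8\ell}+O(\ell^{-2}),
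\]
so $r_{j+1}=r_j+2-1/r_j+O(r_j^{-2})$. The sequence $\frac12r_j+\frac14\ln r_j$ therefore has increments $1+O(j^{-2})$, and equals $j+O(1)$. This proves (ii).

The upper bound in (i) follows from Theorem \ref{thm:upper}. For the lower bound, (ii) gives
\[
\cN(r,t)\ge\cN(r,0)\ge r/2+\tfrac18\ln r+1
\]
for all large $r$. Let $m=\lfloor10^{-9}t^{2/3}r^{1/3}\rfloor$, which is at most $10^{-9}r$ because $t\le r$. If $m\ge1$, then Example \ref{ex:cube} applies with $8\kappa\le m^{3/2}/\sqrt r\le t$, and so $\cN(r,t)\ge r/2+\lambda m/200$. By the previous display, this also holds if $m=0$. Averaging the two bounds gives
\[
\cN(r,t)-\frac r2\ge\frac{\lambda(m+1)}{400}+\frac{\ln r}{16}.
\]
Since $m+1\ge10^{-9}t^{2/3}r^{1/3}$, this proves (i).
\end{proof}

\section{Concluding remarks}\label{sc:conclusions}
Rockafellar's local Lipschitz condition controls the initial phase of proximal point methods as well as their final rate. For fixed $t$ and large $r$, the quadratic estimate in \cite{GY19} can be lowered to about $r/\gamma$ without changing the algorithm. No deterministic resolvent method can guarantee, in all dimensions, fewer than about $r/2$ calls. For every fixed positive modulus, the optimal excess over $r/2$ has order $r^{1/3}$, whereas for modulus zero it is $\frac14\ln r+O(1)$.

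The constants in Theorem \ref{thm:main}(i) have not been optimized and are far apart. When $t$ is comparable to $r$, Theorem \ref{thm:upper} does not improve on Kim's bound unless $t/r$ is very small. The sharp coefficient of $t^{2/3}r^{1/3}$ remains open. Our lower bounds for general methods use a dimension of order $r$ and an operator built in response to the queries, so they do not cover fixed dimension or randomized methods.

\end{document}
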